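\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\cluster}{\mathcal{C}}
\newcommand{\partition}{\mathcal{F}}
\newcommand{\boundary}{\partial\mathcal{F}}
\newcommand{\samples}{\mathcal{M}}
\newcommand{\emp}{\widehat{E}}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{Why is Network Lasso Accurate?\\ An Edge-by-Edge Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network Lasso estimates a graph signal from a few noisy samples by
penalizing total variation. Jung, Tran and Mara bounded its error for
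clustered signals, assuming that certain network flows, described by two
constants $K$ and $L$, connect the sampled nodes to the cluster boundaries.
Existing proofs pass through a compatibility condition and estimate the error
between clusters and within clusters in turn. We obtain the bound by summing
one scalar inequality over the edges, with no auxiliary results. The resulting
constant is $K+4K/(L-1)$, as in later work on vector-valued signals, and we
show that it is optimal for all $K>0$ and $L>1$. Consequently, the constant
$K+4/(L-1)$ printed in the original paper follows from our proof when
$K\leq 1$ and is incorrect when $K>1$.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Data points such as image pixels or members of a social network come with a
notion of similarity, which can be recorded in a weighted graph. Their labels
then form a signal on this graph. Often the signal is constant on clusters of
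nodes and is observed, with noise, at only a few of them. The network Lasso
(nLasso) of Hallac, Leskovec and Boyd \cite{Hallac} estimates the whole signal
by minimizing the misfit at the observed nodes plus a multiple of the total
variation (TV).

Jung, Tran and Mara \cite{JTM} gave a sufficient condition for nLasso to be
accurate. It asks that the sampling set \emph{resolve} the clusters, which
means that prescribed flows across the cluster boundaries can be routed to
sampled nodes. Their main result \cite[Thm.~3]{JTM} bounds the TV of the
estimation error by a constant times the $\ell_1$-norm of the noise. The proof
first derives from the flows a network version of the compatibility condition
of \cite{GeerBuhlmann}. It then splits the TV into two parts, bounds the error
on the boundary edges, and uses that bound to control the error on the other
edges.

We give a shorter proof of this result. We orient each edge in the direction in
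which the estimation error increases, write down one inequality that holds on
every edge, and sum. One correction to the statement is unavoidable. A factor
$K$ is lost in the last line of the proof in \cite{JTM}, so that the constant is
printed there, and in \cite{MaraJung}, as $K+4/(L-1)$ instead of
$K+4K/(L-1)$. We prove the bound with the latter constant and show by an
example that it cannot be lowered for any $K$ and $L$. Our theorem therefore
contains the printed one for every pair $K,L$ for which the printed one is true.

Besides \cite{JTM}, the nearest earlier work is \cite{Vector,Localized}, which
treats vector-valued signals through the compatibility condition. The corrected
constant is the scalar case of Theorem~2 in either paper, and we do not claim it
as new. We know of no earlier proof that it is optimal. Choosing the flow by the
signs of the error, and summing by parts, are ideas from \cite{JTM}. Flows also
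serve as dual solutions of nLasso with squared loss in \cite{Duality}. The sum of
our edge inequalities is a graph analogue of known inequalities for
$\ell_1$-regularization, which have the same coefficients; see
\cite[Thm.~4.20]{FoucartRauhut}, \cite[Thm.~2.2]{FHV} and the proof of
\cite[Cor.~11]{FlemmingGerth}. Those are derived from an intermediate inequality
of nullspace or compatibility type. Our simplification is to check the inequality
one edge at a time, which makes that stage unnecessary.

{\bf Outline.} Section~\ref{sec_setup} fixes the signal model and the estimator.
Section~\ref{sec_main} states the error bound and its optimality, and
Section~\ref{sec_example} describes a worst-case example. The proofs are in
Section~\ref{sec_proofs}. They use no result from the literature.

{\bf Notation.} We mostly keep the symbols of \cite{JTM}. The value of a signal
$x$ at node $i$ is $x[i]$.

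\section{Problem Formulation}
\label{sec_setup}

A data graph $\graph=(\nodes,\edges,\mathbf{W})$ is a finite undirected graph
with a weight $W_{i,j}=W_{j,i}>0$ on each edge $\{i,j\}\in\edges$. We write
$\mathcal{N}(i)$ for the set of neighbours of node $i$. To \emph{orient} the edge
$\{i,j\}$ is to select one of the ordered pairs $(i,j)$ and $(j,i)$.

\subsection{Graph Signals}

A graph signal is a function $x\colon\nodes\to\mathbb{R}$, and its total
variation is
\[
\tv{x} := \sum_{\{i,j\}\in\edges} W_{i,j}\,|x[j]-x[i]| .
\]
Let $\partition=\{\cluster_1,\ldots,\cluster_{|\partition|}\}$ be a partition of
$\nodes$ into clusters. Its \emph{boundary} $\boundary\subseteq\edges$ consists of
the edges whose ends lie in different clusters. A signal is \emph{clustered} if
it is constant on each $\cluster_l$.

\subsection{Recovery via nLasso}

A clustered signal $x$ is observed on a sampling set $\samples\subseteq\nodes$
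through
\[
y[i]=x[i]+e[i], \qquad i\in\samples,
\]
where the noise values $e[i]$ are arbitrary real numbers. For a parameter
$\lambda>0$, an nLasso solution is any signal
\begin{equation}
\label{eq_nlasso}
\hat{x}\in\argmin_{g\in\mathbb{R}^{\nodes}}\ \emp(g)+\lambda\tv{g},
\qquad\text{where } \emp(g):=\sum_{i\in\samples}|g[i]-y[i]| .
\end{equation}
The empirical error of the true signal is the total noise,
$\emp(x)=\sum_{i\in\samples}|e[i]|$.

\section{How Accurate is Network Lasso?}
\label{sec_main}

The hypothesis of the theorem concerns flows with demands
\cite{KleinbergTardos}. We describe a \emph{flow} by its net values, i.e., real
numbers $f(i,j)=-f(j,i)$ for $\{i,j\}\in\edges$. Its \emph{demand} at node $i$ is
the net inflow
\begin{equation}
\label{eq_demand}
d[i]:=\sum_{j\in\mathcal{N}(i)} f(j,i).
\end{equation}

\begin{definition}[{\cite[Def.~1]{JTM}}]
\label{def_resolve}
The set $\samples$ resolves $\partition$ with constants $K$ and $L$ if every
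orientation of the boundary edges admits a flow $f$ such that
\begin{itemize}
\item[(a)] $f(i,j)=L\,W_{i,j}$ on each oriented boundary edge $(i,j)$;
\item[(b)] $|f(i,j)|\leq W_{i,j}$ on each edge $\{i,j\}\notin\boundary$;
\item[(c)] $|d[i]|\leq K$ for $i\in\samples$, and $d[i]=0$ for $i\notin\samples$.
\end{itemize}
\end{definition}

In \cite{JTM} the orientation is encoded by bits $b_{i,j}$, and the flow by the
amounts $h(i,j)$ sent in each direction. The two descriptions correspond via
$f(i,j)=h(i,j)-h(j,i)$ and $h=\max\{f,0\}$.\footnote{As usual, the amounts
$h(i,j)$ are nonnegative. This is left implicit in \cite{JTM}, whose proof uses
the resulting bound (b); the definitions in \cite{MaraJung,Vector} impose (b)
explicitly. Independent signed amounts would double the capacities in (b), and
then the theorem would fail even without noise. A four-node chain with weights
$3,4,3$, split in the middle and sampled at both ends, would be resolved with
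$K=6$ and $L=3/2$. Yet for $x=(0,0,1,1)$ and $\lambda=1/6$, the signal
$(0,0,0,1)$ has objective value $3/6$, while every constant shift of $x$ has
objective value at least $4/6$.}

The following is \cite[Thm.~3]{JTM} with its constant corrected.

\begin{theorem}
\label{thm_main}
Let $x$ be clustered with respect to $\partition$, and let $\samples$ resolve
$\partition$ with constants $K>0$ and $L>1$. Then every solution $\hat{x}$ of
\eqref{eq_nlasso} with $\lambda=1/K$ obeys
\begin{equation}
\label{eq_main}
\tv{\hat{x}-x}\ \leq\ \Big(K+\frac{4K}{L-1}\Big)\sum_{i\in\samples}|e[i]| .
\end{equation}
\end{theorem}

These hypotheses allow no smaller constant.

\begin{proposition}
\label{prop_sharp}
For all $K>0$ and $L>1$, there is an instance of Theorem~\ref{thm_main} with
$\sum_{i\in\samples}|e[i]|=1$ in which some solution attains equality in
\eqref{eq_main}. There are also such instances with a unique solution, whose error
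is arbitrarily close to the right-hand side of \eqref{eq_main}.
\end{proposition}

Together, the two results decide the statement printed in \cite{JTM}, which has
the same hypotheses and the constant $K+4/(L-1)$. For $K\leq1$ it follows from
Theorem~\ref{thm_main}, since $4K\leq4$. For every $K>1$ and $L>1$ it is false, by
Proposition~\ref{prop_sharp}. The slip is in the final display of the proof of
\cite[Lem.~7]{JTM}. There the boundary error, which has been bounded by
$\frac{2}{\lambda(L-1)}\sum_{i\in\samples}|e[i]|$, is substituted without the
factor $1/\lambda=K$.

\section{A Worst-Case Example}
\label{sec_example}

The instances of Proposition~\ref{prop_sharp} are stars with one wrong label. They
play no role in the proof of Theorem~\ref{thm_main}. Given $K>0$ and $L>1$, choose
numbers $A,B$ and an integer $n$ with
\begin{equation}
\label{eq_param}
0<A\leq K\,\frac{L+1}{L-1},\qquad B=\frac{A+K}{L},\qquad n\geq\frac{LB}{K}.
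\end{equation}
Join a centre $c$ to leaves $u_1,\ldots,u_n$ by edges of weight $A/n$, and to leaves
$v_1,\ldots,v_n$ by edges of weight $B/n$. The clusters are
$\cluster_1=\{c,u_1,\ldots,u_n\}$ and $\cluster_2=\{v_1,\ldots,v_n\}$. The true
signal is $0$ on $\cluster_1$ and $1$ on $\cluster_2$. Every node is sampled, the
leaves without noise and the centre with $e[c]=1$.

We verify in Section~\ref{sec_proof_sharp} that the partition is resolved with
constants $K$ and $L$, and that $\hat{x}=y$ is an nLasso solution, with error $A+B$.
For instance, $K=L=n=3$ and $A=6$ give a star with three edges of weight $2$ and
three of weight $1$. The error is $9$, which equals the bound \eqref{eq_main},
whereas $K+4/(L-1)=5$.

\section{Proofs}
\label{sec_proofs}

The idea behind Theorem~\ref{thm_main} is that an error across an edge inside a
cluster raises the TV penalty, while an error across a boundary edge is detected by
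the large flow on that edge. If we weight the penalty by $L+1$ and the flow by $2$,
both kinds of edge leave the same margin, $(L+1)-2=2L-(L+1)=L-1$.

\subsection{Proof of Theorem \ref{thm_main}}
\label{sec_proof_main}

Put $z:=\hat{x}-x$. Orient each edge as $(i,j)$ with $z[j]\geq z[i]$, and let $f$ be
a flow that Definition~\ref{def_resolve} provides for this orientation. On an
oriented edge $(i,j)$, abbreviate $W=W_{i,j}$, $f=f(i,j)$, and
$\Delta g=g[j]-g[i]$ for any signal $g$, so that $\Delta z\geq0$. Every edge
satisfies
\begin{equation}
\label{eq_edge}
(L-1)\,W\Delta z\ \leq\ (L+1)\,W\big(|\Delta\hat{x}|-|\Delta x|\big)+2f\,\Delta z .
\end{equation}
Indeed, inside a cluster $\Delta x=0$, so $|\Delta\hat{x}|-|\Delta x|=\Delta z$, and
$f\geq-W$ by (b). On the boundary $|\Delta\hat{x}|-|\Delta x|\geq-\Delta z$, and
$f=LW$ by (a).

Now sum \eqref{eq_edge} over the edges. By \eqref{eq_demand}, the coefficient of
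$z[i]$ in $\sum f\,\Delta z$ is $d[i]$. Hence
\begin{align}
(L-1)\tv{z}
&\leq (L+1)\big(\tv{\hat{x}}-\tv{x}\big)+2\sum_{i\in\nodes}d[i]\,z[i] \nonumber\\
&\leq (L+1)K\big(\emp(x)-\emp(\hat{x})\big)+2K\big(\emp(x)+\emp(\hat{x})\big)
\label{eq_sum}\\
&\leq (L+3)K\,\emp(x). \nonumber
\end{align}
In \eqref{eq_sum}, the first term comes from comparing $\hat{x}$ with $x$ in
\eqref{eq_nlasso}, and the second from (c) and
$|z[i]|\leq|x[i]-y[i]|+|\hat{x}[i]-y[i]|$ for $i\in\samples$. The last step uses
$L+1\geq2$. Dividing by $L-1$ gives \eqref{eq_main}. \qed

\subsection{Proof of Proposition \ref{prop_sharp}}
\label{sec_proof_sharp}

Consider the star of Section~\ref{sec_example}. From \eqref{eq_param} we have
\begin{equation}
\label{eq_facts}
\max\Big\{\frac{A}{n},\frac{B}{n}\Big\}<\frac{LB}{n}\leq K,
\qquad
K+B-A=\frac{K(L+1)-A(L-1)}{L}\geq0 .
\end{equation}

\emph{The partition is resolved.} Given an orientation of the boundary, let $s_k=1$
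if $\{v_k,c\}$ is oriented towards $c$ and $s_k=-1$ otherwise. Let $s\in[-1,1]$ be
the mean of $s_1,\ldots,s_n$, and set
\[
f(v_k,c):=s_k\,LB/n,\qquad f(c,u_k):=s\,A/n .
\]
This flow satisfies (a) and (b). The demand at the centre is $s(LB-A)=sK$, and the
demand at each leaf has modulus at most $K$ by \eqref{eq_facts}. So (c) holds too.

\emph{The signal $y$ is a solution.} For any signal $g$, the objective of
\eqref{eq_nlasso} with $\lambda=1/K$, multiplied by $K$, equals
\[
K|g[c]-1|
+\sum_{k=1}^{n}\Big(K|g[u_k]|+\frac{A}{n}|g[c]-g[u_k]|\Big)
+\sum_{k=1}^{n}\Big(K|g[v_k]-1|+\frac{B}{n}|g[c]-g[v_k]|\Big).
\]
The triangle inequality and \eqref{eq_facts} therefore give
\begin{equation}
\label{eq_lower}
K\emp(g)+\tv{g}\ \geq\ (K+B)\,|g[c]-1|+A\,|g[c]|\ \geq\ A .
\end{equation}
The value $A$ is attained at $g=y$, so $\hat{x}=y$ is a solution. Since $y-x$ is
$1$ at the centre and $0$ elsewhere, $\tv{\hat{x}-x}=A+B$.

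\emph{Choice of $A$.} For $A=K(L+1)/(L-1)$ we get $B=2K/(L-1)$ and
$A+B=K+4K/(L-1)$, which is equality in \eqref{eq_main}. For smaller $A$ we have
$K+B>A$, so equality in the second step of \eqref{eq_lower} forces $g[c]=1$. As all
edge weights are less than $K$, equality in the first step forces $g=y$ on the
leaves. The solution is then unique, and its error $A+B$ tends to $K+4K/(L-1)$ as
$A$ increases to $K(L+1)/(L-1)$. \qed

\medskip
The example does not depend on $\cluster_2$ being disconnected or on all nodes being
sampled. We may add edges among the $v_k$, and attach any number of unsampled
pendant nodes to $v_1$ as members of $\cluster_2$. Let the new edges carry no flow,
and let $\hat{x}$ be $1$ on the new nodes. The new terms of the objective are
nonnegative and vanish at $\hat{x}$, so $\hat{x}$ remains a solution with the same
error.

\section{Conclusions}
\label{sec_conclusion}

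The error bound for nLasso with a resolving sampling set follows by summing the edge
inequality \eqref{eq_edge}. Compared with the proofs in \cite{JTM,Vector,Localized},
this removes the compatibility condition, the decomposition of the TV, and the
separate estimates of the error on the boundary and inside the clusters. By
Proposition~\ref{prop_sharp}, nothing is lost in the constant.

The proof also covers other choices of the parameter. For general $\lambda$, the
factor $(L+1)K$ in \eqref{eq_sum} becomes $(L+1)/\lambda$, and $\emp(\hat{x})$ can
still be discarded if $\lambda\leq(L+1)/(2K)$. In this range,
\[
\tv{\hat{x}-x}\ \leq\ \frac{(L+1)/\lambda+2K}{L-1}\sum_{i\in\samples}|e[i]| .
\]
In particular, $\lambda=(L+1)/(2K)$ gives the constant $4K/(L-1)$, which is smaller by
$K$ than the best possible constant for $\lambda=1/K$.

\end{document}
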